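\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}

\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\GP}{GP}

\begin{document}

\sloppy

\title{Generalized Polar Codes under Successive Cancellation with Erasure: A Counting Proof of the Zero-Undetected-Error Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short and self-contained proof of Nasser's theorem on generalized polar codes that are used over a binary memoryless symmetric channel $W$ and decoded by successive cancellation with erasure. Let $I_0^{\GP}(W)$ be the probability that the output of $W$ determines its input, and let the blocklength $N=2^n$ be large. At any fixed rate below $I_0^{\GP}(W)$, some such scheme has no undetected errors and an erasure probability of at most $2^{-N^{1/2-\epsilon}}$. At any fixed rate above $I_0^{\GP}(W)$, every such scheme whose erasure probability is bounded away from $1$ has an undetected-error probability larger than $2^{-N^{1/2+\epsilon}}$. Our proof of the second statement does not use channel polarization. It relies on a symmetry of the decoder, the pigeonhole principle and the weak law of large numbers.
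\end{abstract}

\section{Introduction}

The polar codes of Ar{\i}kan \cite{Arikan} are obtained by selecting columns of a Kronecker power of a $2\times2$ matrix. With a suitable selection they achieve the capacity of any binary memoryless symmetric (BMS) channel under successive cancellation decoding, and their error probability at blocklength $N$ is $2^{-N^{1/2+o(1)}}$ \cite{ArikanTelatar,HasUrb}. Arbitrary selections give the \emph{generalized polar (GP) codes}, a class to which Reed-Muller codes also belong.

A receiver that may refuse to decide can exchange undetected errors for erasures, as in the work of Forney \cite{Forney}. Nasser \cite{Nasser} considered this exchange for GP codes under successive cancellation with erasure (SCE). His main theorem identifies a critical rate $I_0^{\GP}(W)$. Below it, undetected errors can be eliminated. At a fixed rate above it, their probability is at least $2^{-N^{1/2+o(1)}}$, unless the decoder almost always erases.

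The converse takes most of the work in \cite{Nasser}, and we know of no other argument for it. It decomposes the synthetic channels into binary symmetric channels, and computes how the mass of the perfect component and the crossover probability of the best imperfect component evolve. It then applies a polarization theorem to the first parameter and the analysis of \cite{ArikanTelatar} to the second, in order to find one unreliable information bit.

In this paper we replace these steps by counting. The quantities that the decoder tests are unchanged by many permutations of the channel uses. Above the critical rate, the pigeonhole principle shows that the noisy positions typically contain a permuted copy of a low-weight generator of the code. By symmetry we may replace the copy by the generator itself, and then two codewords are hard to tell apart. This argument bounds the undetected-error probability of the whole block directly, so it also avoids the passage from one bit to the block in \cite{Nasser}, which is not valid in general (see Section \ref{secDisc}). It applies without change to continuous output alphabets.

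The separate ingredients have precedents. Low-weight generators were used to bound the ordinary error probability of polar codes from below in \cite{Hussami,HasUrb}. Permutations of the kind that we need appear in work on puncturing \cite{Chandesris} and on automorphism decoding \cite{Geiselhart}. Our counting lemma is a form of the count of order-shattered sets by Anstee, R\'onyai and Sali \cite{Anstee}. Its counterpart in polar coding says that puncturing $k$ positions makes $k$ synthetic channels useless \cite{Shin}. Our contribution is to combine these ideas into a converse for decoding with erasure. For the direct part we claim no new idea: we keep the reduction to erasures from \cite{Nasser}, and replace its appeal to \cite{HasUrb} by a few lines based on Tal's proof of fast polarization \cite{Tal}.

\section{Preliminaries}

\subsection{Useful notations}

Throughout, $N=2^n$, $[N]=\{1,\ldots,N\}$ and logarithms are in base $2$. For a word $s\in\{-,+\}^n$, we write $s-$ and $s+$ for the two words obtained by appending a sign to it.

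\subsection{Erasure schemes}

A scheme with erasure for a channel $W:\mathbb{F}_2\longrightarrow\mathcal{Y}$ consists of an encoder $f:\mathcal{M}\to\mathbb{F}_2^N$ and a decoder $g:\mathcal{Y}^N\to\mathcal{M}\cup\{\mathbf{e}\}$. A uniform message $U\in\mathcal{M}$ is encoded as $X=f(U)$, and $N$ independent uses of $W$ produce $Y$. We set
$$p_{er}=\mathbb{P}(g(Y)=\mathbf{e}),\qquad p_{ue}=\mathbb{P}(g(Y)\notin\{U,\mathbf{e}\}).$$
The event $C=\{g(Y)=U\}$ of correct decoding has probability $1-p_{er}-p_{ue}$.

\subsection{Binary-input memoryless symmetric channels}

Up to equivalence, a BMS channel is a $\BSC(\epsilon)$ whose parameter $\epsilon$ is drawn afresh at each use and revealed to the receiver. We describe the noise at position $k$ by the odds against the transmitted bit:
$$\lambda_k=\frac{W(Y_k|X_k\oplus1)}{W(Y_k|X_k)}\in[0,\infty).$$
This equals $\frac{1-\epsilon}{\epsilon}$ if the bit was flipped and $\frac{\epsilon}{1-\epsilon}$ otherwise. Hence $\lambda=(\lambda_1,\ldots,\lambda_N)$ has i.i.d.\ entries and is independent of the message. We use no other property of BMS channels. When $\mathcal{Y}$ is continuous, $W(y|x)$ should be read as a density and sums over outputs as integrals.

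\subsection{Generalized polar codes}

Define vectors $c_s\in\mathbb{F}_2^N$ for $s\in\{-,+\}^n$ by starting from $(1)$ for the empty word and setting
\begin{equation}
c_{s-}=(c_s,0),\qquad c_{s+}=(c_s,c_s).
\label{eqCol}
\end{equation}
These are the columns of $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]^{\otimes n}$. We have labeled them so that the decoding order is lexicographic, with $-$ before $+$. (The usual bit reversal only relabels the channel uses.) Let $S_s\subset[N]$ be the support of $c_s$. If $s$ has $j$ plus signs, then $|S_s|=2^j$.

\begin{mydef}
A \emph{GP code} is specified by a set $\mathcal{I}\subset\{-,+\}^n$ and frozen bits $b\in\mathbb{F}_2^{\mathcal{I}^c}$. Its message set is $\mathcal{M}=\mathbb{F}_2^{\mathcal{I}}$, and its encoder is $f(u)=\sum_s\tilde{u}_sc_s$, where $\tilde{u}$ agrees with $u$ on $\mathcal{I}$ and with $b$ elsewhere. Its rate is $|\mathcal{I}|/N$.
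\end{mydef}

\subsection{Successive cancellation decoders with erasure}

\begin{mydef}
The \emph{SCE decoder} with thresholds $t\in[0,\frac12]^{\mathcal{I}}$ visits the indices in order. At a frozen index it takes the known value. At $s\in\mathcal{I}$ it computes the posterior law of $\tilde{u}_s$ given $Y$ and the values already taken, for a uniform prior on $\tilde{u}$. It takes a value whose posterior probability is at least $1-t_s$. If there is none, it stops and outputs $\mathbf{e}$. The decoder with $t=0$ is called $\mathcal{D}_0$.
\end{mydef}

A tie, which requires $t_s=\frac12$, is broken in favor of a prescribed bit.\footnote{Breaking ties by independent coins is covered as well, since inequality \eqref{eqMain} below can be averaged over the coins.} After a wrong decision a later posterior may be undefined. The decoder is then allowed to do anything.

Suppose that all the values taken before $s$ are correct. The posterior odds against the true value of $\tilde{u}_s$ are then a function $\Lambda_s(\lambda)\in[0,\infty)$, which is computed by Ar{\i}kan's recursion \cite{Arikan}. For $n=0$ it equals $\lambda_1$. If $\Lambda'$ and $\Lambda''$ denote the values of $\Lambda_s$ on the two halves of $\lambda$, then
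\begin{equation}
\Lambda_{s-}(\lambda)=\frac{\Lambda'+\Lambda''}{1+\Lambda'\Lambda''},\qquad \Lambda_{s+}(\lambda)=\Lambda'\Lambda''.
\label{eqRec}
\end{equation}
Indeed, by \eqref{eqCol} the two halves of $X$ carry the bits $\tilde{u}_{s-}\oplus\tilde{u}_{s+}$ and $\tilde{u}_{s+}$ at index $s$. Given $Y$ and the earlier bits, these two bits are independent, with odds $\Lambda'$ and $\Lambda''$. A wrong value of $\tilde{u}_{s-}$ means that exactly one of them is wrong. Once $\tilde{u}_{s-}$ is known, a wrong value of $\tilde{u}_{s+}$ means that both are wrong.

In particular, \emph{for a given message, the event $C$ is determined by the numbers $\Lambda_s(\lambda)$, $s\in\mathcal{I}$.}

\section{Erasure schemes using GP codes}

\begin{mydef}
For a BMS channel $W$, let
$$I_0^{\GP}(W)=\sum_{y:\;W(y|1)=0}W(y|0)=\mathbb{P}(\lambda_1=0).$$
\end{mydef}

\begin{mythe}[Nasser {\cite[Theorem 1]{Nasser}}]
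\label{mainThe}
Let $W$ be a BMS channel.
\begin{itemize}
\item Fix $R<I_0^{\GP}(W)$ and $\beta<\frac12$. For all large $n$, some GP code of blocklength $N=2^n$ and rate at least $R$ has $p_{ue}=0$ and $p_{er}\leq2^{-N^\beta}$ under the decoder $\mathcal{D}_0$.
\item Fix $R>I_0^{\GP}(W)$, $\alpha>0$ and $\beta>\frac12$. For all large $n$, every GP code of blocklength $N=2^n$ and rate at least $R$, under every SCE decoder with $p_{er}<1-\alpha$, has $p_{ue}>2^{-N^\beta}$.
\end{itemize}
\end{mythe}

The second point is stated in \cite{Nasser} for rates below the capacity $I(W)$, a restriction that we do not need. We prove one proposition for each point, starting with the direct part.

\begin{myprop}
\label{prop1}
Let $0<R<I_0^{\GP}(W)$ and $0<\gamma<\frac12$. For all large $n$, some GP code of blocklength $N$ and rate at least $R$ has $p_{ue}=0$ and $p_{er}\leq N2^{-N^\gamma}$ under $\mathcal{D}_0$.
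\end{myprop}
\begin{proof}
Let $z_s=\mathbb{P}(\Lambda_s(\lambda)>0)$ and take $\mathcal{I}=\{s\in\{-,+\}^n:z_s\leq2^{-N^\gamma}\}$. The decoder $\mathcal{D}_0$ takes the true value at $s\in\mathcal{I}$ if $\Lambda_s(\lambda)=0$, and erases otherwise. Thus $p_{ue}=0$ and $p_{er}\leq N2^{-N^\gamma}$. It remains to bound the rate. If $I_0^{\GP}(W)=1$ then every $z_s$ is zero, so assume that $I_0^{\GP}(W)<1$.

The two halves of $\lambda$ are independent, so \eqref{eqRec} gives $z_{s-}=2z_s-z_s^2$ and $z_{s+}=z_s^2$. For independent uniform signs $B_1,B_2,\ldots$, the process $Z_n=z_{B_1\ldots B_n}$ is therefore a martingale with values in $(0,1)$, and it converges almost surely. Its limit is $0$ or $1$ because $|Z_{n+1}-Z_n|=Z_n(1-Z_n)$. Taking expectations, we get $\mathbb{P}(Z_n\to0)=1-Z_0=I_0^{\GP}(W)$.

Put $L_n=-\log Z_n$. A plus sign doubles $L_n$, and a minus sign decreases it by at most $1$. On the event $\{Z_n\to0\}$ we have $L_n\to\infty$, and so
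$$\log L_{n}-\log L_{n-1}=\mathbf{1}_{\{B_{n}=+\}}+o(1).$$
By the strong law of large numbers, $\frac1n\log L_n\to\frac12$ almost surely on this event. Hence the rate $|\mathcal{I}|/N=\mathbb{P}(\log L_n\geq\gamma n)$ has lower limit at least $I_0^{\GP}(W)>R$.
\end{proof}

The converse needs one definition and one lemma.

\begin{mydef}
A permutation $\pi$ of $[N]$ is a \emph{symmetry} if $\Lambda_s(\lambda_{\pi(1)},\ldots,\lambda_{\pi(N)})=\Lambda_s(\lambda)$ for all $s\in\{-,+\}^n$ and all $\lambda\in[0,\infty)^N$. A \emph{copy} of $S_s$ is its image under a symmetry. For $E\subset[N]$, let $T(E)$ be the set of all $s\in\{-,+\}^n$ such that $E$ contains a copy of $S_s$.
\end{mydef}

\begin{mylem}
\label{lemCount}
For every $E\subset[N]$, we have $|T(E)|\geq|E|$.
\end{mylem}
\begin{proof}
We use induction on $n$, the case $n=0$ being clear. Both formulas in \eqref{eqRec} are symmetric in $\Lambda'$ and $\Lambda''$. So we obtain a symmetry by applying any two symmetries to the two halves, and then exchanging the halves or not. By \eqref{eqCol}, a copy of $S_s$ in either half is thus a copy of $S_{s-}$, and two copies of $S_s$, one in each half, form a copy of $S_{s+}$.

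Let $E'$ and $E''$ be the two halves of $E$, viewed as subsets of $[N/2]$. We have shown that $T(E)$ contains $s-$ for every $s\in T(E')\cup T(E'')$, and $s+$ for every $s\in T(E')\cap T(E'')$. Therefore
$$|T(E)|\geq|T(E')|+|T(E'')|\geq|E'|+|E''|=|E|.$$
\end{proof}

\begin{myprop}
\label{prop2}
Let $R>I_0^{\GP}(W)$, $\alpha>0$ and $\gamma>\frac12$. There is a $\delta>0$ such that for all large $n$, every GP code of blocklength $N$ and rate at least $R$, under every SCE decoder with $p_{er}<1-\alpha$, has
$$p_{ue}>\frac{\alpha}{4}\left(\frac{\delta}{N}\right)^{N^\gamma}.$$
\end{myprop}
\begin{proof}
Fix $\rho$ with $I_0^{\GP}(W)<\rho<R$. Since $\mathbb{P}(\lambda_1=0)<\rho$, we can fix $0<\delta\leq1$ with $\mathbb{P}(\lambda_1<\delta)<\rho$. Let $w=\lfloor N^\gamma\rfloor$, and define the set of noisy positions and the set of low-weight information indices by
$$E=\{k\in[N]:\lambda_k\geq\delta\},\qquad\mathcal{J}=\{s\in\mathcal{I}:|S_s|\leq w\}.$$
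Let $\mathcal{K}$ be the family of all copies of the sets $S_s$ with $s\in\mathcal{J}$. Its members are nonempty subsets of $[N]$ with at most $w$ elements, so $|\mathcal{K}|\leq N^w$.

We apply the weak law of large numbers twice. Only $o(N)$ words have more than $\gamma n$ plus signs, so $|\mathcal{J}|>\rho N$ for large $n$. Also, $|E|\geq(1-\rho)N$ with probability at least $1-\frac\alpha2$ for large $n$. How large $n$ must be depends neither on the code nor on the decoder. When both inequalities hold, Lemma \ref{lemCount} gives $|T(E)|+|\mathcal{J}|>N$, so $T(E)$ meets $\mathcal{J}$. Hence
\begin{equation}
\mathbb{P}(E\text{ contains no member of }\mathcal{K})\leq\frac\alpha2.
\label{eqCover}
\end{equation}

Now let $K=\pi(S_s)$, where $s\in\mathcal{J}$ and $\pi$ is a symmetry. For a given message, permuting the entries of $\lambda$ by $\pi$ changes neither the law of $\lambda$ nor whether $C$ occurs. It follows that
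\begin{equation}
\mathbb{P}(C,\;K\subset E)=\mathbb{P}(C,\;S_s\subset E).
\label{eqSym}
\end{equation}
For a message $u$, let $u^s$ be the message obtained by flipping bit $s$. The codewords $f(u)$ and $f(u^s)$ differ exactly on $S_s$. So for every outcome $(u,y)$ of $(U,Y)$ in which $S_s\subset E$,
$$W^N(y|f(u^s))=W^N(y|f(u))\prod_{k\in S_s}\lambda_k\geq\delta^w\,W^N(y|f(u)).$$
Summing over those outcomes in which moreover $g(y)=u$, we obtain
\begin{equation}
\delta^w\,\mathbb{P}(C,\;S_s\subset E)\leq\frac{1}{|\mathcal{M}|}\sum_{u\in\mathcal{M}}\;\sum_{y:\;g(y)=u}W^N(y|f(u^s))=\mathbb{P}(g(Y)=U^s)\leq p_{ue}.
\label{eqFlip}
\end{equation}

By \eqref{eqCover}, \eqref{eqSym}, \eqref{eqFlip} and a union bound over $\mathcal{K}$,
\begin{equation}
1-p_{er}-p_{ue}=\mathbb{P}(C)\leq\frac\alpha2+\left(\frac N\delta\right)^wp_{ue}.
\label{eqMain}
\end{equation}
If $p_{er}<1-\alpha$, this yields $\frac\alpha2<2(N/\delta)^wp_{ue}$, which proves the proposition.
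\end{proof}

To obtain Theorem \ref{mainThe}, apply Propositions \ref{prop1} and \ref{prop2} with a positive $\gamma$ strictly between $\beta$ and $\frac12$. For large $n$, we have $N2^{-N^\gamma}\leq2^{-N^\beta}$ in the first case, and $\frac\alpha4(\delta/N)^{N^\gamma}=2^{-O(nN^\gamma)}\geq2^{-N^\beta}$ in the second.

\section{Discussion}
\label{secDisc}

The converse in \cite{Nasser} concludes by taking the undetected-error probability of one synthetic channel as a lower bound for $p_{ue}$. This inequality can fail, because a wrong decision may be followed by an erasure. For example, take $W=\BEC(\epsilon)$ with $0<\epsilon<1$, $N=2$, no frozen bits, $t_-=\frac12$ and $t_+=0$. The first bit is wrong with probability $\epsilon-\frac{\epsilon^2}{2}$, whereas $p_{ue}=\epsilon-\epsilon^2$. The issue does not arise in \eqref{eqFlip}, which counts only outputs on which the decoder runs to the end.

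We have fixed $R$ before letting $n$ grow, as the argument in \cite{Nasser} also does. This is necessary. A $\BSC(\epsilon)$ with $0<\epsilon<\frac12$ has $I_0^{\GP}=0$, and yet the repetition code, a GP code of rate $1/N$, achieves $p_{er}=0$ with $p_{ue}$ exponentially small in $N$.

Finally, \cite{Nasser} asks how the trade-off depends on the rate. Our proof gives one bound of this kind. Let $I_0^{\GP}(W)<R<1$, let $Q$ be the standard Gaussian tail function, and let $a$ satisfy $Q(a)<R-I_0^{\GP}(W)$. In the proof of Proposition \ref{prop2}, take $w=\lfloor2^{(n+a\sqrt n)/2}\rfloor$ and $I_0^{\GP}(W)<\rho<R-Q(a)$. The central limit theorem still gives $|\mathcal{J}|>\rho N$, and the rest is unchanged. So for fixed $\alpha>0$, GP codes of rate at least $R$ under SCE decoders with $p_{er}<1-\alpha$ satisfy
$$\log\log\frac1{p_{ue}}\leq\frac n2+\frac{\sqrt n}{2}\,Q^{-1}\big(R-I_0^{\GP}(W)\big)+o(\sqrt n).$$
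We do not claim that the coefficient of $\sqrt n$ is optimal.

\end{document}
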